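# Memory Thresholds for the Nonmonotone Inexact Newton Method at Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search Newton methods for $F(x)=0$ can stall where the Jacobian is singular and $F\neq0$. We prove that a max-type nonmonotone line search rules out a class of these failures. To each non-root we attach a second-order index $\kappa$. With exact Newton directions, memory $N$, smallest backtracking factor $\theta$ and decrease parameter $\beta$, the iterates cannot converge to a point with
$$\kappa<\frac{N\theta^2+(1-\beta)\theta}{N\theta^2+1}.$$
A version for inexact directions is also proved. At folds where long trial steps are rejected, this threshold is exact, provided that $(N+1)\beta$ is small and the backtracking factors may be chosen freely in an interval. If $\kappa>1$ at such a fold, no memory helps. For step halving with $(N+1)\beta$ small, and under a nondegeneracy assumption, the threshold at these folds for almost every starting point is $1-\Theta(N^{-2})$ rather than $1-\Theta(N^{-1})$. We apply the results to Powell's example.

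**Keywords:** Nonlinear Systems, Inexact Newton Methods, Nonmonotone Line Search, Singular Jacobians, Piecewise Expanding Maps.

## 1 Introduction

Consider the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable. Inexact Newton methods [5] solve the Newton equation only approximately. They are globalized in [6] by asking for a decrease of $\|F\|$ at each step. Following Grippo, Lampariello and Lucidi [8], Bonettini [1] measures both the linear residual and the decrease against
$$M_k=\|F(x_{\ell(k)})\|=\max_{0\le j\le\min(N,k)}\|F(x_{k-j})\|. \tag{2}$$
We call $N$ the *memory*. The monotone method has $N=0$.

The theorems on backtracking in [6] and [1] show that a limit point is a root if $F'$ is nonsingular there. Some such assumption is needed. Powell [11] gave an example in which Newton's method with exact line search converges to a singular point that is not even stationary for $\|F\|$. Byrd, Marazzi and Nocedal [2] traced failures of this kind to the interaction of the Newton direction with the merit function.

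One motivation for memory is to avoid such points. It is suggested in [1] that nonmonotone steps may avoid singular local minima of $\|F\|$, and the interior-point experiments reported there fail less often with $N=9$ than with $N=0$. The convergence theorem of [1], however, excludes singular points and is the same for every $N$. We know of no earlier result that identifies the singular points that memory excludes, or the memory required.

We show that the answer is governed by an index $\kappa$, computed from $F$, $F'$ and $F''$ at the point. Let $\theta$ be the smallest backtracking factor and $\beta$ the decrease parameter, and put
$$\kappa_N=\frac{N\theta^2+(1-\beta)\theta}{N\theta^2+1}. \tag{3}$$
These numbers increase to $1$. For exact Newton directions our results are as follows.

* The iterates never converge to a non-root with $\kappa<\kappa_N$. This holds for every starting point and any rank of $F'$. With a safeguard on the step length, it gives global convergence on compact level sets whose singular non-roots are all of this kind (section 2).
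* At a fold where long trial steps are rejected, $\kappa_N$ cannot be increased if $8(N+1)\beta\le1-\theta$ and the factors range over an interval. If $\kappa>1$, all nearby starting points fail, whatever the memory (section 3).
* For step halving with $(N+1)\beta$ small, and under a nondegeneracy assumption, the memory needed to avoid such a fold with $0<\kappa<1$ from almost every starting point has order $(1-\kappa)^{-1/2}$. The worst case (3) has order $(1-\kappa)^{-1}$ (section 4).

The exclusion result and its sharpness are proved for inexact directions too. Section 5 treats Powell's example.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. We use the following known result.

**Lemma 1.1** [4] If a quadratic form $Q$ is positive on $\ker A\setminus\{0\}$, then there are $c,C>0$ such that $Q(s)+C\|As\|^2\ge c\|s\|^2$ for all $s$.

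## 2 The nonmonotone Inexact Newton method at singular points

We study the following scheme.

**Algorithm 2.1**

Step 1. Fix $x_0$, $N\ge0$, $\beta\in(0,1)$, $0<\theta\le\theta_{max}<1$, $\eta_{max}\in[0,1)$ and $\gamma\ge0$. Set $k=0$.

Step 2. Stop if $F(x_k)=0$. Otherwise choose $\eta_k\in[0,\eta_{max}]$ and $\bar s_k$ such that $r_k=F(x_k)+F'(x_k)\bar s_k$ satisfies $\|r_k\|\le\eta_kM_k$. Set $\alpha=1$.

Step 3. As long as
$$\|F(x_k+\alpha\bar s_k)\|>(1-\alpha\beta(1-\eta_k))M_k-\gamma\|\alpha\bar s_k\|^3,$$
multiply $\alpha$ by a factor in $[\theta,\theta_{max}]$.

Step 4. Set $\alpha_k=\alpha$, $s_k=\alpha_k\bar s_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ and go to Step 2.

For $\gamma=0$ this is Algorithm 2.1 of [1]. The optional term is a safeguard of the kind used in [10], and only Theorem 2.2 needs it. Since it is $o(\alpha)$, Step 3 terminates as in [1, Lemma 2.1].

A *run* is a sequence generated by the algorithm. It *breaks down* if Step 2 has no solution. The directions are *exact* if $\eta_{max}=0$. Along every run, $M_k$ is nonincreasing.

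Let $x_*$ be a point with $F_*=F(x_*)\ne0$, and put
$$p=F_*/\|F_*\|^2,\qquad q(v)=p^tF''(x_*)(v,v).$$

**Definition 2.1** Let $w^tF'(x_*)=0$ and $Q_w(v)=w^tF''(x_*)(v,v)$. The vector $w$ is *admissible* if

(i) $Q_w-q$ is positive on $\ker F'(x_*)\setminus\{0\}$, and

(ii) either $w=0$ or $Q_w$ is positive on $\ker F'(x_*)\setminus\{0\}$.

The *index* of $x_*$ is $\kappa=\inf\{w^tF_*: w\text{ admissible}\}$, where $\inf\emptyset=+\infty$.

We say that $x_*$ satisfies condition $(C_N)$ if there is an admissible $w$ such that
$$(1+N\theta^2)\,w^t(F_*-r)<(\theta+N\theta^2)\,p^t(F_*-r)-\theta\beta(1-\eta) \tag{4}$$
whenever $0\le\eta\le\eta_{max}$ and $\|r\|\le\eta\|F_*\|$.

For exact directions, $(C_N)$ says that $\kappa<\kappa_N$. In general $p^t(F_*-r)\ge1-\eta$, so (4) follows from
$$w^tF_*+\eta_{max}\|w\|\,\|F_*\|<(1-\eta_{max})\kappa_N. \tag{5}$$
In particular, every non-root at which $F'$ is nonsingular satisfies $(C_N)$ with $w=0$.

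**Theorem 2.1** A non-root that satisfies $(C_N)$ is not a limit point of any infinite run with $s_k\to0$. In particular, no infinite run converges to it.

*Proof.* Suppose that $s_k\to0$ and $x_{k_i}\to x_*$. Scale $F$ and $\gamma$ so that $\|F_*\|=1$, and write
$$f_k=\|F(x_k)\|,\qquad g_k=M_k-f_k\ge0,\qquad t_k=\alpha_k+\|s_k\|^2>0.$$
The $N$ predecessors of $x_{k_i}$ also tend to $x_*$, so $M_k\to1$.

We consider large indices $k$ for which $x_k$ lies in the ball $U$ of radius $\sigma$ about $x_*$. The symbol $o(1)$ denotes a quantity that is uniformly small when $\sigma$ is small and $k$ is large.

Put $\tilde F_k=F(x_k)-r_k$. Then $\tilde F_k=F_*-r_k/M_k+o(1)$ with $\|r_k/M_k\|\le\eta_k$, and
$$F'(x_k)s_k=-\alpha_k\tilde F_k .$$
Hence $\alpha_k=o(1)$ and $\|F'(x_*)s_k\|^2=o(t_k)$. Lemma 1.1 gives
$$Q_w(s_k)-q(s_k)\ge c\|s_k\|^2-o(t_k). \tag{6}$$
For $1\le\lambda\le1/\theta$, Taylor's formula gives
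$$F(x_k+\lambda s_k)=F(x_k)-\lambda\alpha_k\tilde F_k+\tfrac12\lambda^2F''(x_*)(s_k,s_k)+o(t_k), \tag{7}$$
$$\|F(x_k+\lambda s_k)\|=f_k-\lambda\alpha_kp^t\tilde F_k+\tfrac12\lambda^2q(s_k)+o(t_k). \tag{8}$$

Since $\alpha_k<1$, a trial value $\lambda\alpha_k$ with $1<\lambda\le1/\theta$ was rejected. By (8),
$$g_k+\lambda\alpha_k\big(p^t\tilde F_k-\beta(1-\eta_k)\big)\le\tfrac12\lambda^2q(s_k)+o(t_k).$$
The expression in large parentheses is at least $(1-\beta)(1-\eta_{max})-o(1)>0$. Dividing by $\lambda^2$, we obtain
$$\theta^2g_k+\theta\alpha_k\big(p^t\tilde F_k-\beta(1-\eta_k)\big)\le\tfrac12q(s_k)+o(t_k). \tag{9}$$
If $w=0$, then (6) and (9) give $ct_k\le o(t_k)$, which is impossible. So let $w\ne0$.

The memory enters through the inequalities $M_{k+i}\ge f_k$ for $0\le i\le N$. Define
$$\Gamma_k=\sum_{i=0}^{N-1}(M_{k+i}-f_k)\ge0 .$$
Then
$$\Gamma_{k+1}-\Gamma_k=M_{k+N}-M_k+N(f_k-f_{k+1})\ge-g_k+N(f_k-f_{k+1}). \tag{10}$$

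Next define
$$\Psi(x)=w^t(F(x)-F_*)+C\|F(x)-F_*\|^2 .$$
Its gradient vanishes at $x_*$. By Definition 2.1(ii) and Lemma 1.1, we can fix $C$ so that $\Psi(x)\ge c\|x-x_*\|^2$ near $x_*$. By (7),
$$\Psi(x_{k+1})-\Psi(x_k)=-\alpha_kw^t\tilde F_k+\tfrac12Q_w(s_k)+o(t_k). \tag{11}$$

Let $V_k=\theta^2\Gamma_k+(1+N\theta^2)\Psi(x_k)$. Combining (9), (10), (11) and (8) with $\lambda=1$, we find
$$\begin{aligned}V_{k+1}-V_k\ge{}&\alpha_k\big[(\theta+N\theta^2)p^t\tilde F_k-\theta\beta(1-\eta_k)-(1+N\theta^2)w^t\tilde F_k\big]\\&+\tfrac12(1+N\theta^2)\big(Q_w(s_k)-q(s_k)\big)-o(t_k).\end{aligned}$$
By (4) and compactness, the square bracket is bounded below by a positive constant. Using (6), we can therefore fix $\sigma$ and $K$ so that, for $k\ge K$, we have $\|s_k\|\le\sigma/2$ and
$$x_k\in U\quad\Longrightarrow\quad V_k\ge c\|x_k-x_*\|^2\ \text{ and }\ V_{k+1}\ge V_k+ct_k .$$

For large $i$, let $j\ge K$ be the smallest index with $x_j,\dots,x_{k_i}\in U$. If $j=K$, then $V_{k_i}\ge ct_K$. If $j>K$, then $\|x_j-x_*\|\ge\sigma/2$, and so $V_{k_i}\ge c\sigma^2/4$. Thus $V_{k_i}$ is bounded away from zero.

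On the other hand, $\Psi(x_{k_i})\to0$ and $\Gamma_{k_i}\le Ng_{k_i}\to0$. This is a contradiction. □

Theorem 2.1 places no bound on the directions $\bar s_k$, which are usually unbounded near a singular point. It has the following global form.

**Theorem 2.2** Let $\gamma>0$, and let $\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$ be compact. Consider the runs that start in $\Omega$ and do not break down.

(i) If every singular non-root in $\Omega$ satisfies $(C_N)$, then $F(x_k)\to0$.

(ii) Suppose that every singular point in $\Omega$ is a non-root with $\operatorname{rank}F'=n-1$ and $\kappa<1$. Then there are $N_0$ and $\eta^0>0$ such that, for $N\ge N_0$ and $\eta_{max}\le\eta^0$, all these runs converge to roots.

*Proof.* We may assume that the run is infinite. We first show that $s_k\to0$, by the argument of [8]. Let $L=\lim M_k$, and note that $\gamma\|s_k\|^3\le M_k-f_{k+1}$.

If $f_{\ell(k)-j}\to L$, then $s_{\ell(k)-j-1}\to0$, and uniform continuity gives $f_{\ell(k)-j-1}\to L$. By induction, $s_{\ell(k)-j}\to0$ for each $j\ge1$. Every $k$ equals $\ell(k+N+1)-j$ for some $1\le j\le N+1$, so $s_k\to0$. By Theorem 2.1 all limit points are roots, which proves (i).

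In (ii) the singular set in $\Omega$ is compact, and the lines $\ker F'$ and $\ker F'^{\,t}$ vary continuously on it. Hence an admissible vector at one singular point, projected onto $\ker F'^{\,t}$, remains admissible at nearby singular points. By compactness there are $\bar\kappa<1$ and $C$ such that each singular point has an admissible $w$ with $w^tF\le\bar\kappa$ and $\|w\|\,\|F\|\le C$.

So (5) holds at all these points if $N$ is large and $\eta_{max}$ is small, and (i) applies. The roots in $\Omega$ are nonsingular, hence finite in number. Since $s_k\to0$, the run converges. □

## 3 The exact threshold at a fold

From now on $\gamma=0$ and $F$ is of class $C^\infty$. A non-root $x_*$ is a *fold* if $\ker F'(x_*)$ is spanned by a unit vector $v$ and there is a vector $w_0$ with
$$w_0^tF'(x_*)=0,\qquad w_0^tF''(x_*)(v,v)=1 .$$
Write $q=q(v)$ and $q^+=\max(q,0)$. The nonzero admissible vectors are the $\lambda w_0$ with $\lambda>q^+$. Hence
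$$\kappa=q^+\,w_0^tF_*\ \text{ if }w_0^tF_*\ge0,\qquad\kappa=-\infty\ \text{ otherwise}. \tag{12}$$

Near a fold, backtracking tests distant points in a direction close to $\pm v$, and one of them might be accepted. Our results on failure exclude this by the assumption

**(L)** $\|F(x_*+\tau v)\|>\|F_*\|$ for all $\tau\ne0$, and $\liminf_{\|x\|\to\infty}\|F(x)\|>\|F_*\|$.

The next lemma adapts the usual description of an impasse point of a differential equation (see [12]) to steps along straight lines.

**Lemma 3.1** Let $x_*$ be a fold, and let $r$ satisfy $\|r\|<\|F_*\|$ and $w_0^t(F_*-r)>0$. Put
$$h=\log\|F\|,\qquad\bar s=-F'^{-1}(F-r),\qquad a=\frac{F^t(F-r)}{\|F\|^2},\qquad\tilde\kappa=\frac{q\,w_0^t(F_*-r)}{a(x_*)} .$$
There are smooth coordinates $(u,y)\in\mathbb R\times\mathbb R^{n-1}$, centered at $x_*$, in which the singular set is $\{u=0\}$ and
$$h=b(y)+\tfrac12u^2,\qquad\bar s=-\frac au\,e,\qquad e=\frac{\partial x}{\partial u}.$$
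The vector $e(x_*)$ is parallel to $v$. The coordinates of $x+\tau e(x)$ satisfy
$$u'=u+\tau+\tau^2\hat A,\qquad y'=y+\tau^2\hat B,\qquad b(y')=b(y)-\tfrac12\tau^2K, \tag{13}$$
where $\hat A,\hat B,K$ are smooth functions of $(u,y,\tau)$ and $K(0)=1-\tilde\kappa$.

*Proof.* Let $J=\det F'$ and $W=\operatorname{adj}(F')(F-r)$, so that $\bar s=-W/J$. At $x_*$ we have $\operatorname{adj}F'=\mu vw_0^t$ with $\mu\ne0$, and Jacobi's formula gives $\nabla J^tv=\mu$. Hence $W(x_*)$ is parallel to $v$, and
$$\nabla J^tW=\mu^2w_0^t(F_*-r)>0\quad\text{at }x_* .$$
Thus $\{J=0\}$ is a hypersurface transversal to $W$.

Take coordinates $y$ on this hypersurface, extend them as constants along the integral curves of $W$, and let $b(y)$ be the value of $h$ on the hypersurface. Since $\nabla h^tW=aJ$ and $a>0$, the function $h$ has a nondegenerate minimum on each integral curve at $J=0$. So $u=\operatorname{sgn}(J)\sqrt{2(h-b)}$ is a smooth coordinate.

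The formula for $\bar s$ follows from $\nabla h^t\bar s=-a$, and (13) is Taylor's formula. Finally, $F'e=(u/a)(F-r)$. Differentiating in $u$ at $x_*$ and multiplying by $w_0^t$ gives $\|e(x_*)\|^2=w_0^t(F_*-r)/a(x_*)$. The second derivative of $h(x_*+\tau e)$ at $\tau=0$ is therefore $q\|e(x_*)\|^2=\tilde\kappa$. By (13) it is also $1-K(0)$. □

The lemma explains the index. For exact directions, a zigzag across the fold lowers the value of $\|F\|$ on the fold if $\kappa<1$ and raises it if $\kappa>1$. A fold with $q>0$ that is stationary for $\|F\|$ has $w_0=p/q$, and so $\kappa=1$.

Let $\Delta_N$ be the maximum of
$$(1+N\theta^2)\,q^+w_0^t(F_*-r)-(\theta+N\theta^2)\,p^t(F_*-r)+\theta\beta(1-\eta) \tag{14}$$
over $0\le\eta\le\eta_{max}$ and $\|r\|\le\eta\|F_*\|$. For exact directions, $\Delta_N$ has the sign of $\kappa-\kappa_N$.

**Theorem 3.1** Let $x_*$ be a fold and $U$ a neighborhood of $x_*$.

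(i) If $\Delta_N<0$, no infinite run converges to $x_*$.

(ii) Assume (L), $\theta<\theta_{max}$ and $8(N+1)\beta\le1-\theta$. If $\Delta_N>0$, then every nonsingular point close enough to $x_*$ is the start of a run that stays in $U$ and converges to a singular non-root.

(iii) Assume (L), exact directions and $\kappa>1$. Then there is a neighborhood of $x_*$, independent of $N,\beta,\theta,\theta_{max}$, such that every run starting in it stays in $U$ and either breaks down at, or converges to, a singular non-root.

*Proof.* For (i), apply Theorem 2.1 with $w=\lambda w_0$ and $\lambda$ slightly larger than $q^+$.

For (ii), choose $(\eta,r)$ that makes (14) positive. Shrinking $r$ slightly, we may assume that $r=0$ or $\|r\|<\eta\|F_*\|$. Then the choice $\eta_k=\eta$, $r_k=r$ is allowed near $x_*$, and we use it at every step.

Since $a(x_*)\ge1-\eta$, positivity of (14) forces $q>0$ and $w_0^t(F_*-r)>0$, so Lemma 3.1 applies. With $\tilde\beta=\beta(1-\eta)/a(x_*)\le\beta$, positivity of (14) reads
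$$N\theta^2(1-\tilde\kappa)+\theta(1-\tilde\beta)<\tilde\kappa. \tag{15}$$
For (iii) we take $r=0$, so that $\tilde\kappa=\kappa$.

A trial value $\alpha$ corresponds to $\tau=-\alpha a/u$. Write $\rho=|u|$ and $d=|\tau|$, so that $\alpha a=\rho d$. Fix a small $\sigma>0$. By (L), compactness and $M_k\le\|F(x_0)\|$, all trials with $d\ge\sigma$ are rejected when $x_0$ and $x_k$ are close enough to $x_*$. The other trials are described by (13).

*Case $\tilde\kappa>1$.* Each step increases $b$ by at least $cd_k^2$. Since $h(x_k)\le h(x_0)$,
$$\tfrac12u_k^2+c\sum_{j<k}d_j^2\le\tfrac12u_0^2 .$$
Also $\|y_{j+1}-y_j\|\le Cd_j^2$. By induction, the run stays in $U$ if $x_0$ is close to $x_*$.

If the run is infinite, then $y_k$ converges and $s_k\to0$. Theorem 2.1 excludes nonsingular limit points, so $u_k\to0$. A breakdown can occur only at $u_k=0$. This proves (iii).

It also proves (ii) in this case. At most one short trial gives $u'=0$, and the factors can be chosen to avoid it.

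*Case $\tilde\kappa\le1$.* For $\lambda\in(0,1)$ put
$$m=1-\tfrac12\tilde\kappa(1+\lambda),\qquad S=\sum_{i=1}^N\lambda^{-2i}.$$
We claim that $\lambda$ can be chosen so that
$$m>\tilde\beta,\qquad\theta^2mS+\theta(1-\tilde\beta)<1-m. \tag{16}$$
If $1-\tilde\kappa\ge\tilde\beta$, take $\lambda$ close to $1$ and use (15). Otherwise $m=\tilde\beta$ for some $\lambda\in[1-2\beta,1)$. For this $\lambda$ we have $S\le N/(1-4N\beta)\le2N$, and so
$$\theta^2\tilde\beta S\le(1-\theta)/4<(1-\theta)(1-\tilde\beta).$$
A slightly smaller $\lambda$ then satisfies (16).

We construct a run with $d_k=(1+\lambda)\rho_k$. Here $o(1)$ is small with $\sigma$ and with the distance to $x_*$. By (13), such steps satisfy
$$\rho_{k+1}=(\lambda+o(1))\rho_k,\qquad h(x_k)-h(x_{k+1})=(m+o(1))\rho_kd_k .$$
If the earlier steps had this form, it follows that
$$0\le\log M_k-h(x_k)\le(mS+o(1))\rho_kd_k .$$

A trial of length $d<\sigma$ is accepted exactly when
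$$\tfrac12\tilde\kappa d^2-(1-\tilde\beta)\rho_kd-\big(\log M_k-h(x_k)\big)+o(\rho_kd+d^2)\le0 .$$
For $d=d_k$ the left side is at most $(\tilde\beta-m+o(1))\rho_kd_k<0$. For $d=\mu d_k$ with $\mu\ge1/\theta$, it is at least
$$\mu^2\rho_kd_k\big(1-m-\theta(1-\tilde\beta)-\theta^2mS-o(1)\big)>0 .$$
So the value $\alpha_k$ corresponding to $d_k$ is accepted, and all values $\alpha\ge\alpha_k/\theta$ are rejected.

The intervals $[\theta^j,\theta_{max}^j]$ cover all small positive numbers. Backtracking can therefore reach $\alpha_k/\theta$ and then use the factor $\theta$. In the resulting run $\rho_k$ decays geometrically and $\sum\|y_{k+1}-y_k\|=O(\rho_0^2)$, which proves (ii). □

## 4 An application: Newton's method with step halving

The runs just constructed use carefully chosen factors. We now take exact directions and $\theta=\theta_{max}=1/2$, the factor used in the experiments of [1]. The run is then determined by $x_0$. To pass from a neighborhood of a fold to arbitrary starting points we use the assumption

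**(R)** For each $j\ge0$, the map $x\mapsto x-2^{-j}F'(x)^{-1}F(x)$ has a nonsingular derivative almost everywhere in its domain.

**Theorem 4.1** There are absolute constants $c_0,C_0>0$ such that the following hold whenever $(N+1)\beta\le c_0$.

(i) Assume (R). The starting points whose runs converge to a fold with $\kappa\le1-C_0/(N+1)^2$ form a set of measure zero.

(ii) Let $x_*$ be a fold satisfying (L) with $1-c_0/(N+1)^2\le\kappa<1$, and let $U$ be a neighborhood of $x_*$. The starting points whose runs stay in $U$ and converge to a singular non-root form a set of Lebesgue density one at $x_*$.

The exponent comes from a balance between two effects. Relative to the gap $\log M_k-b(y_k)$, a block of $N$ steps lowers $b$ by about $N(1-\kappa)$. The same block typically lowers $\log M_k$ by only about $1/N$. We justify this by the growth lemma technique for piecewise expanding maps, which goes back to [9] and [3]. All the estimates we need are proved below.

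Fix a small absolute constant $\varepsilon$. Let $x_*$ be a fold with $\delta=1-\kappa\in(0,\varepsilon/4]$, and let $\beta\le\varepsilon/4$. In this section $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

Use Lemma 3.1 with $r=0$, so that $\alpha=\rho d$. Multiply $\hat A$, $\hat B$ and $K-\delta$ by $\chi((u,y,\tau)/\sigma)$, where $\chi$ is a smooth cutoff equal to $1$ near zero. This extends (13) to a globally defined step
$$u'=u+\tau+A,\qquad y'=y+B,\qquad b'=b-P .$$
The functions $A$ and $B$ vanish for $\tau=0$. For small $\sigma$,
$$\|\nabla A\|,\ \|\nabla B\|,\ |\tau|\,\|\nabla^2A\|,\ |\tau|\,\|\nabla^2B\|\le\varepsilon,\qquad\tfrac14\delta\tau^2\le P\le\delta\tau^2,\qquad\|\nabla P\|\le\varepsilon|\tau| .$$

We call the resulting iteration the *model*. It starts with $b_0=b(y_0)$, and we put
$$h_k=b_k+\tfrac12u_k^2,\qquad H_k=\max_{0\le j\le\min(N,k)}h_{k-j},\qquad E_k=\tfrac12R_k^2=H_k-b_k .$$
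Note that $\rho_k\le R_k$. Let $\psi(\alpha)=-\log(1-\beta\alpha)$ on $[0,1]$, continued linearly, so that $0\le\psi'\le2\beta$. A trial $\tau=-d\operatorname{sgn}u_k$ is accepted when
$$G(d):=\tfrac12(u_k+\tau+A)^2-P+\psi(\rho_kd)-\tfrac12R_k^2\le0 .$$

We have $G(0)=(\rho_k^2-R_k^2)/2\le0$ and $G'(d)=d-\rho_k+O(\varepsilon)(d+\rho_k)$. So $G$ is negative on $(0,1.5\rho_k]$ and increasing afterwards. The accepted lengths thus form an interval $(0,D_k]$, with
$$D_k=\rho_k+(1+O(\varepsilon))R_k .$$
The model takes as $\alpha_k$ the largest integer power of $2$ not exceeding $\rho_kD_k$. Hence $d_k=2^{-\zeta_k}D_k$, where $\zeta_k$ is the fractional part of $\log_2(\rho_kD_k)$. This is the step of Algorithm 2.1 whenever $x_k$ is close to $x_*$, $R_k$ is small and no long trial is accepted.

These formulas give
$$d_k\asymp R_k,\qquad d_k/\rho_k\ge(1-O(\varepsilon))2^{1-\zeta_k}>0.9, \tag{17}$$
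$$P_k\asymp\delta E_k,\qquad E_{k+1}\le E_k+P_k, \tag{18}$$
$$c\,\zeta_kE_k\le H_k-h_{k+1}\le C(\zeta_k+\beta)E_k. \tag{19}$$
For (19), note that $H_k-h_{k+1}=\psi(\alpha_k)-G(d_k)$. Moreover $G'\asymp R_k$ on $[0.8D_k,D_k]$, and $-G\asymp R_k^2$ on $[D_k/2,0.8D_k]$.

Fix $y_0$, and let $u_0=t$ range over a bounded open interval $I$ whose closure avoids $0$. Dots denote derivatives in $t$. A *cell of level $k$* is a maximal open interval on which $u_0,\dots,u_k$ are nonzero and $\alpha_0,\dots,\alpha_k$ are constant. The interval $I$ is the cell of level $-1$.

**Lemma 4.1**

(a) On a cell of level $k$, we have $\dot\tau_k=(d_k/\rho_k)\dot u_k>0$ and $\dot u_{k+1}=\dot u_k+(1+O(\varepsilon))\dot\tau_k$.

(b) On a cell of level $k$, the quantity $\Theta_{k+1}=|d\log\dot u_{k+1}/du_{k+1}|$ is at most $C/R_k$.

(c) On a cell of level $k-1$, away from the zero of $u_k$ if there is one, $\rho_kD_k$ is locally Lipschitz and
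$$\frac12\le\frac{d\log(\rho_kD_k)}{d\log\rho_k}\le3\quad\text{almost everywhere}.$$

*Proof.* We show by induction that the curve $(u_k,y_k)$ over a cell of level $k-1$ is a graph whose slope $Y=dy/du$ satisfies
$$\|Y\|\le\sqrt\varepsilon,\qquad\|dY/du\|\le1/\rho .$$
This is clear for $k=0$. On a cell of level $k$ we use $\tau=-\alpha/u$ as parameter and omit the index $k$. Put $\nu=\rho/d\le1.2$. Then $u_\tau=\nu$ and $|u_{\tau\tau}|=2\nu/d$. The chain rule gives
$$u'_\tau=1+\nu+O(\varepsilon),\qquad u'_{\tau\tau}=O(1/d),$$
$$y'_\tau=\nu Y+O(\varepsilon),\qquad\|y'_{\tau\tau}\|\le(\nu+O(\sqrt\varepsilon))/d .$$
So the new slope has norm at most $\sqrt\varepsilon$. Its derivative with respect to $u'$ has norm at most
$$\frac{\nu+O(\sqrt\varepsilon)}{(1+\nu)^2d}\le\frac{0.3}d\le\frac1{\rho'},$$
because $\rho'\le(1+\varepsilon)d$. This completes the induction and proves (a).

Next, $\dot u_{k+1}=\dot u_ku'_\tau/\nu$. Logarithmic differentiation gives
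$$\Theta_{k+1}\le\frac{\nu\Theta_k+C/d}{1+\nu+O(\varepsilon)}\le0.6\,\Theta_k+\frac Cd .$$
By (17) and (18), $R_k\Theta_{k+1}\le0.7R_{k-1}\Theta_k+C$ for $k\ge1$. Since $\Theta_0=0$, (b) follows.

For (c), write
$$E_k=\max_j\Big(\tfrac12u_j^2+\sum_{i=j}^{k-1}P_i\Big),$$
where $j$ ranges over the indices in the definition of $H_k$. For these indices $\rho_j\le R_k$, and hence $d_i\le3R_k$ in the sums. By (a), $\dot u_j\le\dot u_k$ and $\sum_{i<k}\dot\tau_i\le2\dot u_k$. Also $|\dot P_i|\le C\varepsilon d_i\dot\tau_i$. Therefore
$$|\dot R_k|\le(1+O(\varepsilon))|\dot\rho_k|\quad\text{almost everywhere}.$$

At $d=D_k$, the partial derivatives of $G$ in $d,\rho,R,y$ are $R_k,-R_k,-R_k,0$, up to errors $O(\varepsilon)R_k$. Implicit differentiation gives $\dot D_k=\dot\rho_k+\dot R_k+O(\varepsilon)|\dot\rho_k|$. Thus $\dot D_k/\dot\rho_k\in[-O(\varepsilon),2+O(\varepsilon)]$. Since $\rho_k/D_k\le1/2+O(\varepsilon)$, (c) follows. □

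By (c), the cells of each level cover $I$ up to a countable set. A *piece* of level $k$ is a subinterval $\pi$ of a cell of level $k$. Its *children* are its nonempty intersections with the cells of level $k+1$. On a child, $\zeta_{k+1}$ increases with $\rho_{k+1}$. We call the child *fresh* if $\inf\zeta_{k+1}=0$ on it.

Put $z_k=R_k/\dot u_{k+1}$ and $z(\pi)=\sup_\pi z_k$. Let $|\pi|$ be the length of $\pi$, and let $l(\pi)$ be the length of its image under $\log\rho_k$.

**Lemma 4.2** On a piece $\pi$ of level $k$ we have $z_k\asymp z(\pi)$, $l(\pi)\le C$ and $|\pi|\asymp l(\pi)z(\pi)$. At most one child of $\pi$ is not fresh. The children $\pi'$ satisfy
$$z(\pi')\le0.51\,z(\pi),\qquad\sum_{\pi'}z(\pi')\le0.9\,z(\pi)+C|\pi|. \tag{20}$$

*Proof.* Lemma 4.1(c) gives $l(\pi)\le2\log2$. So $d_k=\alpha_k/\rho_k$ and $R_k$ vary by bounded factors on $\pi$. Since $\rho_{k+1}\le CR_k$, Lemma 4.1(b) shows that $\dot u_{k+1}$, and hence $z_k$, do so too. By Lemma 4.1(a), $z_k\asymp\rho_k/\dot u_k=|dt/d\log\rho_k|$. This gives the estimate for $|\pi|$.

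The children are separated by the points where $\zeta_{k+1}=0$. If $\rho_{k+1}$ is bounded away from zero on $\pi$, only the child with the smallest values of $\rho_{k+1}$ can fail to be fresh. Otherwise all children are fresh.

By (17), (18) and Lemma 4.1(a),
$$\frac{z_{k+1}}{z_k}\le\frac{1+O(\varepsilon)}{1+2^{1-\zeta_{k+1}}}.$$
This is at most $0.51$, and at most $0.36$ where $\zeta_{k+1}\le0.1$.

A fresh child on which $\zeta_{k+1}$ somewhere exceeds $0.1$ has $l(\pi')\ge c$, and so $z(\pi')\le C|\pi'|$. Every other child shares an endpoint with $\pi$. There are at most two of these, and at most one is not fresh. Together they contribute at most $(0.51+0.36)z(\pi)$. □

Now let $t$ be uniformly distributed on $I$, and let $\mathcal F_k$ be generated by the cells of level $k$. On such a cell $\omega$ put $X_k=z(\omega)/|\omega|$. By Lemma 4.2, $X_k\ge c$.

**Lemma 4.3** For $0<s\le1/2$ and $m\ge1$,
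$$\mathbb E[X_{k+1}\mid\mathcal F_k]\le0.9X_k+C, \tag{21}$$
$$\mathbb P(\zeta_k\le s\mid\mathcal F_k)+\mathbb P(\rho_{k+1}\le sR_k\mid\mathcal F_k)\le CsX_k, \tag{22}$$
$$\mathbb P(\zeta_{k+1},\dots,\zeta_{k+m}>s\mid\mathcal F_k)\le CX_ke^{-csm}. \tag{23}$$

*Proof.* Inequality (21) restates (20). On a cell $\omega$ of level $k$, both $|\dot\zeta_k|$ and $\dot u_{k+1}/\sup_\omega R_k$ are comparable to $1/z(\omega)$. This gives (22).

For (23), start from $\omega$ and repeat the following operation $m$ times: replace each piece by its children, and delete from each fresh child the part where the new value of $\zeta$ is at most $s$. By Lemmas 4.1(c) and 4.2, the deleted part is a fraction at least $cs$ of that child. What remains is a piece or is empty. The final pieces cover the event in (23), up to a null set.

Let $\varphi(\pi)$ count the fresh children in the ancestry of a final piece $\pi$. By induction,
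$$\sum_\pi|\pi|(1-cs)^{-\varphi(\pi)}\le|\omega| .$$
The fresh children of any piece $\pi$ have total $z$-value at most $Cz(\pi)$, and the remaining child has $z$-value at most $0.51z(\pi)$. For a small absolute $\lambda>0$, induction therefore also gives
$$\sum_\pi z(\pi)\lambda^{\varphi(\pi)}\le0.9^mz(\omega).$$

Choose $c'>0$ with $0.9\lambda^{-c'}<1$. The pieces with $\varphi\ge c'm$ have total length at most $(1-cs)^{c'm}|\omega|$. The others have total length at most $C(0.9\lambda^{-c'})^mz(\omega)$. □

*Proof of Theorem 4.1(i).* By Theorem 3.1(i), we need only consider folds with $\delta\le1-\kappa_N\le3/(N+1)$. Since $\delta\ge C_0/(N+1)^2$, a large $C_0$ makes $N$ large and $\delta$ small. So the model is available. We first show that in the model $E_k$ is unbounded for almost every $t$.

Condition on any cell $\omega$. By (21), $\mathbb E[X_k\mid\omega]\le C$ for all large $k$. Divide these indices into consecutive blocks of length $m=\lfloor N/2\rfloor$. Let $\Lambda_i$ be the minimum of $\log^+(R_j^2/\rho_{j+1}^2)$ over block $i$, attained at $j=j_i$.

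By (19),
$$\tfrac12\rho_{j+1}^2=E_j+P_j-(H_j-h_{j+1})\ge(1-C(\zeta_j+\beta))E_j .$$
Thus (23) gives $\mathbb P(\Lambda_i>C(s+\beta)\mid\omega)\le Ce^{-csm}$ for all $s$ below an absolute constant. Also, (22) gives $\mathbb P(\Lambda_i>\lambda\mid\omega)\le Ce^{-\lambda/2}$ for all $\lambda>0$. Hence
$$\mathbb E[\Lambda_i\mid\omega]\le C\beta+\frac Cm+C\int_0^\infty\min(e^{-cm},e^{-\lambda/2})\,d\lambda\le\frac CN. \tag{24}$$

For $j_i+1\le k\le j_i+1+N$, the value $h_{j_i+1}$ is still in memory, so
$$E_k\ge\tilde E_k:=h_{j_i+1}-b_k .$$
By (18), $\tilde E_{k+1}\ge(1+c\delta)\tilde E_k$ in this range. Moreover $\tilde E_{j_i+1}\ge e^{-\Lambda_i}E_{j_i}$. Since $j_{i+1}-j_i\le N$, we conclude that
$$\log E_{j_{i+1}}\ge\log E_{j_i}-\Lambda_i+c\delta(j_{i+1}-j_i-1).$$

On the event $\mathcal B=\{\sup_kE_k<\infty\}$, summation gives
$$\liminf_{i\to\infty}\frac{\Lambda_1+\dots+\Lambda_i}{i}\ge c\delta N .$$
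By (24), Fatou's lemma and Markov's inequality, $\mathbb P(\mathcal B\mid\omega)\le C/(\delta N^2)$. This is at most $1/2$ if $C_0$ is large.

The bound holds for every cell, and the lengths of the cells tend to zero by (20). By Lebesgue's density theorem, $\mathcal B$ is null.

The same conclusion holds if the first $N$ values $\alpha_k$ are prescribed, provided that $u_k\ne0$ and $d_k>0.9\rho_k$ for $k<N$ on the closure of $I$. In that case $I$ serves as the cell of level $N-1$. The induction in Lemma 4.1 uses only $d_k>0.9\rho_k$, so (a) holds for all $k$, and (c) holds for $k\ge N$. The recursion for $\Theta_k$ now starts from a bounded value, so (b) holds from some level on. The preceding argument applies to all cells beyond that level.

Finally, consider a run of Algorithm 2.1 that converges to a fold close to $x_*$. From some index $k_0$ on it takes the steps of the model, so $d_k>0.9\rho_k$. From $k_0+N$ on, its memory contains no index below $k_0$.

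There are countably many choices of $k_0$ and $\alpha_0,\dots,\alpha_{k_0+N-1}$. For each choice, the conclusion for prescribed initial steps and Fubini's theorem place $x_{k_0}$ in a null set. By (R), $x_0$ then lies in a null set. Countably many such neighborhoods cover the folds under consideration. □

*Proof of Theorem 4.1(ii).* Let $s=c_1/(N+1)$, where $c_1$ is a small absolute constant. By Lemma 4.2, $\zeta_j$ oscillates by at most $C\,0.51^L$ on a cell of level $j+L$. Choose $L\asymp\log(1/s)$ so that this is at most $s$, and put $m=N+1+2L$.

Fix $k$. Call a cell of level $k+m-L$ *bad* if $\zeta_j\le s$ somewhere on it, for some $k+1\le j\le k+N+1$. Then $\zeta_j\le2s$ on the whole cell. By (21) and (22), the conditional probability of a bad cell is at most $Cc_1X_k$. Applying (21) for $L$ more steps gives
$$\mathbb E[X_{k+m}\mathbf 1_{\rm bad}\mid\mathcal F_k]\le C(0.9^L+c_1)X_k\le X_k/8 \tag{25}$$
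if $c_1$ is small enough. We fix $c_1$, so that $m\le C(N+1)$.

By (18), $E_{k+m+1}\le e^{Cm\delta}E_{k+1}$ on every cell. Now $H_{k+N+2}=h_{j+1}$ for some $k+1\le j\le k+N+1$. On a cell that is not bad, (19) therefore gives
$$E_{k+N+2}\le(1-cs)E_j+\sum_{i=j}^{k+N+1}P_i .$$
So on such a cell $E_{k+m+1}\le e^{-cs+Cm\delta}E_{k+1}$.

Let $\mu=C_1/s$ with $C_1$ large. On each cell $\omega$ of level $k$ put $Z_k=X_k\sup_\omega E_{k+1}^\mu$. By (21) and (25),
$$\mathbb E[Z_{k+m}\mid\mathcal F_k]\le e^{C\mu m\delta}\big(\tfrac18+Ce^{-cC_1}\big)Z_k .$$
Fix $C_1$ so that the parenthesis is at most $1/4$. Since $\mu m\le C(N+1)^2$, the factor $e^{C\mu m\delta}$ is at most $2$ when $c_0$ is small. Thus
$$\mathbb E Z_{im}\le2^{-i}\,\mathbb EZ_0 .$$

Take $I=\pm(t_0,2t_0)$. There are boundedly many cells of level $0$, each with $z\le Ct_0$. So $\mathbb EX_0\le C$, and also $E_1\le Ct_0^2$. Jensen's inequality, $X_k\ge c$ and (18) now give
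$$\mathbb E\sum_{k\ge0}E_k\le C_Nt_0^2,$$
where $C_N$ depends only on $N$. Hence $\sum E_k\le t_0$ with probability at least $1-C_Nt_0$.

On this event, $\rho_k$ and $D_k$ are at most $C\sqrt{t_0}$ and tend to zero. Also $\sum\|y_{k+1}-y_k\|$ is at most $t_0$ times a constant depending on $F$. If $t_0$ and $y_0$ are small, the orbit stays where the cutoff equals $1$, and (L) excludes long trials. It is then a run of Algorithm 2.1 that stays in $U$ and converges to a singular non-root. Summing over dyadic intervals $I$ and integrating in $y_0$ proves the density statement. □

## 5 An example

For $a>0$ consider
$$F(t,\xi)=\big(t,\ g(t)+2\xi^2\big),\qquad g(t)=\frac{at}{t+1/a}\quad(t\ge0). \tag{26}$$
Powell's example [11] is the case $a=10$. Goh and McDonald [7] observed numerically that Newton's method solves it when the line search is removed altogether.

With exact directions $t_{k+1}=(1-\alpha_k)t_k$, so all trial points remain in $t\ge0$. We may therefore extend $g$ smoothly to $t<0$. The only root is the origin, and $F'$ is singular exactly on $\xi=0$.

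Each point $(t,0)$ with $t>0$ is a fold satisfying (L), with
$$v=(0,1),\qquad w_0=\tfrac14(-g',1),\qquad q=\frac{4g}{t^2+g^2}.$$
By (12), with $z=t+1/a$,
$$\kappa(t)=\frac{g(g-tg')}{t^2+g^2}=\frac tz\cdot\frac{a^2}{z^2+a^2}.$$
Let $\kappa^*$ be the maximum of this function. Then $\kappa^*<1$, and $\kappa^*\to1$ as $a\to\infty$.

**Theorem 5.1** Apply Algorithm 2.1 to (26) with exact directions, $\gamma=0$, $\theta=1/2$ and $\beta\le1/2$.

(i) If $\kappa_N>\kappa^*$, every run with $t_0\ge0$ that does not break down converges to the root.

(ii) For $a=10$ and $\beta=10^{-4}$, this conclusion holds for all $N\ge20$. If $\theta_{max}>1/2$, it fails for all $N\le19$.

*Proof.* Every run is bounded and $t_k$ is nonincreasing. Suppose that $\lim t_k>0$. Then $\sum\alpha_k<\infty$. The second component of $F$ satisfies
$$F_2(x_{k+1})=(1-\alpha_k)F_2(x_k)+2(\xi_{k+1}-\xi_k)^2+O(\alpha_k^2).$$
Summation shows that $s_k\to0$. Every limit point is a non-root that is either nonsingular or a fold with $\kappa<\kappa_N$. This contradicts Theorem 2.1, so $t_k\to0$.

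Suppose that $L=\lim M_k>0$. Along the indices $\ell(k)$ we have $t\to0$ and $2\xi^2\to L$. The full Newton step from these points leads to $(0,\xi/2+o(1))$, where $\|F\|=L/4+o(1)$. It is therefore eventually accepted. From then on every full step halves $\xi$ and is accepted, so $L=0$, a contradiction. This proves (i).

In (ii) we have $\kappa_N=(N+1.9998)/(N+4)$, so $\kappa_{20}>0.916$ and $\kappa_{19}<0.914$. The inequality $\kappa(t)<0.916$ is equivalent to
$$0.916z^3-8.4z+10>0 .$$
The minimum of the left side over $z>0$ is $10-5.6\sqrt{8.4/2.748}>0.2$. Hence $\kappa^*<\kappa_{20}$.

On the other hand, $\kappa(1.7)=170/(1.8\cdot103.24)>0.914$. So Theorem 3.1(ii) applies at $(1.7,0)$ for every $N\le19$. □

The family (26) also shows that longer memory has an effect on sets of positive measure. Fix $N$ and $\beta$ with $(N+1)\beta\le c_0$, and take $a$ large. By Theorem 4.1(ii), step halving with memory $N$ fails from a set of positive measure in $t>0$. By Theorem 5.1(i), the same method with a larger finite memory converges from every starting point in $t\ge0$ whose run does not break down.

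## 6 Conclusions

Memory strictly strengthens the convergence theory of the Inexact Newton method. For exact directions it excludes all singular limits with $\kappa<\kappa_N$, and these thresholds increase to $1$. At folds satisfying (L), under the hypotheses of Theorems 3.1 and 4.1, the required memory has order $(1-\kappa)^{-1}$ in the worst case and $(1-\kappa)^{-1/2}$ for almost every starting point. Folds satisfying (L) with $\kappa>1$ trap the method for every memory.

We have not proved sharpness at singular points other than folds. The equality case $\kappa=\kappa_N$ and the best constants in Theorem 4.1 also remain open.
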